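\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,indentfirst}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\partitle}[1]{\bigbreak\noindent{\bf #1.}\ \ \nopagebreak}
\newcommand{\proof}{\partitle{Proof}}
\newcommand{\remark}{\partitle{Remark}}
\newcommand{\qed}{\hfill$\blacksquare$\par\medskip}
\newcommand{\un}[1]{\underline{\smash{#1}}}
\newcommand{\inn}[2]{\langle #1,\,#2\rangle}
\newcommand{\E}{{\bf E}}
\newcommand{\Prob}{{\bf P}}
\newcommand{\ind}{{\bf 1}}
\newcommand{\Lz}{L^2_0(\pi)}
\newcommand{\U}{{\cal U}}
\newcommand{\F}{{\cal F}}
\newcommand{\V}{{\cal V}}
\newcommand{\D}{{\cal E}}

\begin{document}

\begin{center}\Large\bf
Efficiency of Composite MCMC Methods:\ \ The Schedules\\[4pt]
for Which the Eigenvalue Criterion Holds
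\end{center}
\centerline{(Claude. Autonomous unpublished manuscript)}
\bigskip

\begin{quotation}\noindent
\textbf{Abstract.}\ \ For irreducible reversible chains on a finite state
space, replacing the transition matrix $P$ by $P'$ increases no asymptotic
variance exactly when $P-P'$ has no negative eigenvalue. Neal and Rosenthal
showed that this criterion can be applied to each component of a method that
picks its updates independently at random. We let the order of the updates,
and the times at which states are recorded, follow an arbitrary stationary
law, and determine all the laws for which the criterion remains valid. To
each component we attach a symmetric matrix that depends only on the law. The
criterion is sufficient if and only if this matrix is positive semidefinite,
and the same is true of Peskun's criterion. It is necessary and sufficient,
for almost every choice of the other components, if and only if the matrix
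has rank one. For ergodic orders with every state recorded, the first
property holds for all components precisely when the order is reflection
positive, and the second precisely when it is a reversible Markov chain. We
make the classification explicit for deterministic and finite-memory orders.
For every non-reversible Markov order, we also find the worst-case loss from
``improving'' components with non-negative eigenvalues.
\end{quotation}

\section{Introduction}

A Markov chain Monte Carlo (MCMC) method is often assembled from several
simple updates, as in Gibbs sampling. Let $P=(P_1,\ldots,P_\ell)$ be a family
of transition matrices on a finite set $S$, each reversible with respect to a
distribution $\pi$. At time $t$, the method obtains $X_t$ from $X_{t-1}$ using
$P_{J_t}$, and gives it a weight $A_t\in[0,1]$, which is zero if the state is
not recorded. The mean of a function $f$ is then estimated by
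$$
\sum_{t=1}^N A_t f(X_t)\ \Big/\ \sum_{t=1}^N A_t\,.
$$
We call the sequence $(J_t,A_t)$ the \un{schedule}. It is generated without
looking at the states, and we assume only that it is stationary. (A periodic
schedule is made stationary by starting it at a uniformly random phase.) For
$f$ with mean zero under $\pi$, we measure precision by the
\un{asymptotic variance}
\begin{equation}\label{vdef}
v(f,P)\ :=\ \lim_{N\to\infty}\frac1N\,
\E\Big[\Big(\sum_{t=1}^N A_tf(X_t)\Big)^2\Big]\,.
\end{equation}
With the schedule fixed, a family $P'$ \un{efficiency-dominates} $P$ if
$v(f,P')\le v(f,P)$ for all such $f$.

For a single irreducible reversible chain, $P'$ efficiency-dominates $P$ if
and only if $P-P'$ has no negative eigenvalue. This \un{eigenvalue criterion}
goes back to Mira and Geyer~\cite{mirageyer}, and is the central theorem of
Neal and Rosenthal~\cite[Theorem~9]{NR}. It covers more cases than the
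condition of Peskun~\cite{peskun,tierney}, that $P'(x,y)\ge P(x,y)$ for
$x\ne y$. Neal and Rosenthal deduce that when the $J_t$ are independent and
$A_t=1$, the criterion can be checked on the components, and that it is still
necessary when only one component is changed \cite[Theorems~11 and~12]{NR}.
Salmon and Rosenthal~\cite{SR} extend these results to general state spaces.

Less is known for other schedules. Maire, Douc, and Olsson~\cite{MDO} proved
sufficiency when two updates alternate, and asked about longer cycles. Andrieu
\cite[Remark~9]{andrieu} proved it for the updates at the turning points of a
palindromic cycle. Andrieu and Livingstone~\cite{AL} treated one or two
updates satisfying skew detailed balance. The lack of a guarantee for the
sequential and shuffled orders used in practice is discussed by
Neal~\cite{neal}. (Comparing different orders for the \emph{same} components,
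as in \cite{KJQ,kwon}, is a separate question.)

Here we settle the question for every stationary schedule, one component at a
time. Section~\ref{sec-words} defines a symmetric matrix $M_i$, which records
how the updates preceding a use of $P_i$ are related to those following it.
Our main results, in Section~\ref{sec-equiv}, say that for changes to $P_i$:
\begin{itemize}
\item the eigenvalue criterion is sufficient \un{if and only if} $M_i$ is
positive semidefinite (Theorem~\ref{safethm});
\item it is necessary and sufficient, for almost every choice of the other
components, \un{if and only if} $M_i$ has rank one (Theorem~\ref{exactthm}).
\end{itemize}
In the second case, the number of negative eigenvalues of $P_i-P_i'$ is also
the largest dimension of a space of functions on which the change does harm.
The idea behind the first result comes from the work of Pascoe and
Tully-Doyle~\cite{PTD} on monotone functions of non-commuting matrices.

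In Section~\ref{sec-rp}, we identify the first condition as reflection
positivity, and work out what it means for deterministic, shuffled, and
finite-memory orders. Section~\ref{sec-markov} identifies the second with
reversible Markov orders. It also recovers the theorems of \cite{NR} as special
cases, and answers an open problem posed there. Section~\ref{sec-loss} finds
the worst-case loss for non-reversible Markov orders. The construction behind
our converse results is given in Section~\ref{sec-lemma}.

\section{Background Preliminaries}\label{sec-prelim}

Throughout, $2\le|S|<\infty$ and $\pi(x)>0$ for all $x$. We write
$\inn fg=\sum_x\pi(x)f(x)g(x)$, and $\Lz$ for the space of functions with mean
zero. All component matrices are reversible with respect to $\pi$, but need not
be irreducible. Except when discussing their entries, we view them as operators
on $\Lz$, where they are self-adjoint with norm at most one. The matrix
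$\Pi(x,y)=\pi(y)$ acts there as zero. In the other direction, an operator on
$\Lz$ that is to be added to a transition matrix is extended by letting it send
constants to zero.

For self-adjoint $K$, we write $K\succeq0$ if $K$ is positive semidefinite,
that is, has no negative eigenvalue. If $P_i'$ \un{Peskun-dominates} $P_i$,
meaning that $P_i'(x,y)\ge P_i(x,y)$ for $x\neq y$, then $P_i-P_i'\succeq0$
\cite[Section~7]{NR}. The \un{inertia} of $K$, or of its quadratic form, is the
pair giving its numbers of positive and of negative eigenvalues. For an
infinite symmetric matrix, $M\succeq0$ means that $y^TMy\ge0$ for all finitely
supported $y$.

Call a transition matrix, or a family of them, \un{full} if all entries are
positive. A full matrix is irreducible and aperiodic, so its norm on $\Lz$ is
less than one. The full reversible matrices form an open convex subset of an
affine space, and ``almost every'' refers to Lebesgue measure on this space. A
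real-analytic function on an open convex set either vanishes identically or is
non-zero almost everywhere.

The schedule is indexed by all integers $t$. Conditionally on it, $X_0\sim\pi$
and $(X_t)$ is a Markov chain with transitions $P_{J_t}$. A \un{scan} is an
ergodic schedule with $A_t=1$ in which $m_i:=\Prob(J_0=i)>0$ for every $i$.

A \un{word} is a finite sequence $w=w_1\cdots w_n$ from $\{1,\ldots,\ell\}$,
possibly the empty word $\emptyset$. Its length is $|w|=n$, and its reversal is
$\bar w$. Let $P_w=P_{w_1}\cdots P_{w_n}$, whose adjoint is $P_{\bar w}$. For
$|w|=n$, put
$$
p(w)\ =\ \E\big[A_0A_n\,\ind(J_1\cdots J_n=w)\big],\qquad
c(w)\ =\ \tfrac12\big(p(w)+p(\bar w)\big).
$$
For a scan, $p(w)$ is just the frequency of $w$. In all cases,
\begin{equation}\label{csum}
c(w)\ge0\qquad\text{and}\qquad\sum_{|w|=n}c(w)\le1\quad\text{for every }n.
\end{equation}

\section{Relating Asymptotic Variance to Words}\label{sec-words}

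For self-adjoint operators $P_1,\ldots,P_\ell$ of norm less than one, define
\begin{equation}\label{Vdef}
V(P)\ =\ c(\emptyset)\,I\ +\ 2\sum_{w\ne\emptyset}c(w)\,P_w\,.
\end{equation}
This operator is self-adjoint. By \eqref{csum}, the series converges absolutely
and uniformly for all complex matrices of norm at most $\rho<1$. So $V$ is
analytic, and may be differentiated term by term.

\begin{proposition}\label{abel}
Let $f\in\Lz$. If $P$ is full, then the limit \eqref{vdef} exists and equals
$\inn f{V(P)f}$. For any family $P$ for which the limit exists in $[0,\infty]$,
it equals $\lim_{\lambda\uparrow1}\inn f{V(\lambda P)f}$.
\end{proposition}

\proof
Conditioning on the schedule, and using $\inn f{P_wf}=\inn f{P_{\bar w}f}$,
gives
$$
\gamma_n\ :=\ \E\big[A_tA_{t+n}f(X_t)f(X_{t+n})\big]
\ =\ \sum_{|w|=n}c(w)\inn f{P_wf}.
$$
The expectation in \eqref{vdef} is
$s_N=N\gamma_0+2\sum_{n=1}^{N-1}(N-n)\gamma_n$. For full $P$, the $\gamma_n$
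decay geometrically, which proves the first claim. For $0<\lambda<1$,
$$
\inn f{V(\lambda P)f}\ =\ \gamma_0+2\sum_{n\ge1}\lambda^n\gamma_n
\ =\ \sum_{N\ge1}(1-\lambda)^2N\lambda^{N-1}\,\frac{s_N}N\,.
$$
The weights multiplying $s_N/N$ sum to one, and each tends to zero as
$\lambda\uparrow1$, which proves the second.
\qed

For each component $i$, let $M_i$ be the symmetric matrix, with rows and
columns indexed by all words, given by
\begin{equation}\label{Mdef}
M_i(u,w)\ =\ c(\bar u\,i\,w).
\end{equation}
Here $u$ is read backwards from an occurrence of $i$, and $w$ is read forwards.
Note that $M_i$ does not involve $S$, $\pi$, or $P$. Differentiating
\eqref{Vdef} with respect to $P_i$, in a self-adjoint direction $\Delta$, gives
$2L_P(\Delta)$, where
\begin{equation}\label{Ldef}
L_P(\Delta)=\sum_{u,w}M_i(u,w)\,P_{\bar u}\,\Delta\,P_w\,,\qquad
\inn f{L_P(\Delta)g}=\sum_{u,w}M_i(u,w)\,\inn{P_uf}{\Delta P_wg}.
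\end{equation}
We can now interpolate between two families, as Peskun and Tierney did for two
chains.

\begin{proposition}\label{suff}
Suppose that $M_i\succeq0$ and $P_i-P_i'\succeq0$ for every $i$ with
$P_i'\ne P_i$. Then $V(\lambda P)-V(\lambda P')\succeq0$ for $0<\lambda<1$.
Hence $v(f,P')\le v(f,P)$ whenever both limits exist.
\end{proposition}

\proof
If $\Delta\succeq0$, the numbers $\inn{P_uf}{\Delta P_wf}$ form a positive
semidefinite matrix. So when $M_i\succeq0$, the sum for $\inn f{L_P(\Delta)f}$
over $|u|,|w|\le r$ is the trace of a product of two positive semidefinite
matrices, and is non-negative. Letting $r\to\infty$ shows that
\begin{equation}\label{Lpos}
M_i\succeq0\ \text{ and }\ \Delta\succeq0\qquad\text{imply}\qquad
L_P(\Delta)\succeq0
\end{equation}
at every point where $V$ is defined. Now move from $\lambda P'$ to $\lambda P$
along line segments, one component at a time, and integrate the derivative. The
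last statement follows from Proposition~\ref{abel}.
\qed

\remark
The proof of Proposition~\ref{suff} does not use finiteness of $S$, so it holds
on general state spaces. It also covers skew detailed balance. Suppose $U$ is an
isometric involution of $L^2(\pi)$, the adjoint of every component $Q$ is
$UQU$, and $Uf=f$. Then we still have $\inn f{P_wf}=\inn f{P_{\bar w}f}$, while
$\inn f{P_{\bar u}\Delta P_wf}=\inn{P_uf}{U\Delta P_wf}$. So
$v(f,P')\le v(f,P)$ follows in the same way from $M_i\succeq0$ and
$U(P_i-P_i')\succeq0$. For one update, or two alternating updates, this
comparison is due to Andrieu and Livingstone~\cite{AL}.

\section{Efficiency Dominance Equivalences for Schedules}\label{sec-equiv}

Fix a schedule and a component $i$, and consider full families $P$ and $P'$
that differ only in that component. We say that $i$ is \un{safe} if, for every
$S$ and $\pi$ and all such families,
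$$
P_i-P_i'\succeq0\quad\Longrightarrow\quad P'\text{ efficiency-dominates }P.
$$
We say that $i$ is \un{exact} if, for every $S$ and $\pi$, almost every choice
of the full matrices $(P_j)_{j\ne i}$ has the property that, for all full
$P_i$ and $P_i'$,
$$
P_i-P_i'\succeq0\quad\Longleftrightarrow\quad P'\text{ efficiency-dominates }P.
$$
Full matrices are used so that all the limits exist. The positive results
extend to matrices with zero entries, by Proposition~\ref{suff} and, for Markov
scans, Theorem~\ref{markovthm} below.

To go from properties of chains back to $M_i$, we need the following fact,
which is proved in Section~\ref{sec-lemma}.

\begin{lemma}\label{testlemma}
Let $r\ge1$. There is a set $S=\{1,\ldots,n\}$, with $\pi$ uniform, for which
the following holds. Let $H$ be the orthogonal projection onto the function
$(1,-1,0,\ldots,0)^T$. For all small $\epsilon>0$, there are a full family
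$P^\epsilon$, and a function $f^\epsilon_y\in\Lz$ for each real vector $y$
supported on words of length at most $r$, such that for all such $y$ and $y'$,
$$
\lim_{\epsilon\to0}\ \inn{f^\epsilon_y}{L_{P^\epsilon}(H)f^\epsilon_{y'}}
\ =\ y^TM_i\,y'.
$$
\end{lemma}

\begin{theorem}\label{safethm}
For any schedule and any component $i$, the following are equivalent:
\begin{itemize}
\item[(a)] Component $i$ is safe.
\item[(b)] For every $S$ and $\pi$, and all full families $P$ and $P'$ differing
only in component $i$, if $P_i'$ Peskun-dominates $P_i$ then $P'$
efficiency-dominates $P$.
\item[(c)] The matrix $M_i$ is positive semidefinite.
\end{itemize}
\end{theorem}

\proof
Proposition~\ref{suff} shows that (c) implies (a), and (a) implies (b) because
Peskun dominance gives $P_i-P_i'\succeq0$. Now assume (b), and use
Lemma~\ref{testlemma}. The only non-zero entries of $H$ are
$H(1,1)=H(2,2)=\frac12$ and $H(1,2)=H(2,1)=-\frac12$. So for small $\delta>0$,
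the matrix $P^\epsilon_i-\delta H$ is full and reversible, and Peskun-dominates
$P_i^\epsilon$. Applying (b) and letting $\delta\to0$ gives
$L_{P^\epsilon}(H)\succeq0$. Letting $\epsilon\to0$ then gives $y^TM_iy\ge0$.
Since $r$ is arbitrary, (c) holds.
\qed

\remark
The $M_i$ are, up to a factor of two, the ``localizing matrices'' of the series
\eqref{Vdef}. Pascoe and Tully-Doyle \cite[Theorem~1.9]{PTD} showed that
positivity of all such matrices characterises the power series that are monotone
on small Hermitian matrices. Theorem~\ref{safethm} is an MCMC counterpart of
their theorem. We prove it directly because we need real transition matrices,
a single component, and perturbations of Peskun's type.

\remark
When $M_i$ is not positive semidefinite, there are also counterexamples made of
single-variable updates. Identify $S$ with the integers modulo $n$, and put the
uniform distribution on $S^\ell$. Let update $j$ change only coordinate $j$, in
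such a way that the sum of the coordinates moves according to $P_j$. This
preserves reversibility, Peskun dominance, and the asymptotic variance of
functions of the sum.

\bigskip
Exactness requires two further lemmas.

\begin{lemma}\label{inertia}
Let $T$, $Q$, and $Q'$ be self-adjoint operators on $\Lz$, and let
$Q_s=Q'+s(Q-Q')$. If $I-TQ_s$ is invertible for all $s\in[0,1]$, then
$Q(I-TQ)^{-1}-Q'(I-TQ')^{-1}$ has the same inertia as $Q-Q'$.
\end{lemma}

\proof
The operator $G_s=Q_s(I-TQ_s)^{-1}=(I-Q_sT)^{-1}Q_s$ is self-adjoint, and
$$
G_s-G_0\ =\ sK_s,\qquad\text{where }\ K_s=(I-Q'T)^{-1}(Q-Q')(I-TQ_s)^{-1}.
$$
Thus $K_s$ is a continuous path of self-adjoint operators of constant rank, so
its inertia is constant. Since $I-Q'T$ is the adjoint of $I-TQ'$, Sylvester's
law of inertia shows that $K_0$ has the inertia of $Q-Q'$.
\qed

Let $\U$ be the set of words that do not contain $i$, including the empty word.

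\begin{lemma}\label{fraction}
Suppose $M_i$ has rank one. Then there are non-negative functions $\beta$ and
$\tau$ on words with $M_i(u,w)=\beta(u)\beta(w)$ and
$\beta(z\,i\,w)=\tau(z)\beta(w)$. The function $\beta$ is not identically zero
on $\U$. For self-adjoint $P_1,\ldots,P_\ell$ of norm less than one,
\begin{equation}\label{fraceq}
V(P)=V_0+2B^*P_i(I-TP_i)^{-1}B,\qquad
B=\sum_{u\in\U}\beta(u)P_u,\quad T=\sum_{z\in\U}\tau(z)P_z,
\end{equation}
where $V_0$ is the part of \eqref{Vdef} coming from $\U$, and $T$ is
self-adjoint with norm at most one.
\end{lemma}

\proof
A symmetric rank-one matrix with non-negative entries has the form
$\beta\beta^T$ with $\beta\ge0$. Fix a word $a$ with $\beta(a)>0$. Splitting
the word $\bar a\,i\,z\,i\,w$ at either displayed $i$ gives
$$
\beta(a)\,\beta(z\,i\,w)\ =\ \beta(\bar z\,i\,a)\,\beta(w).
$$
So we can take $\tau(z)=\beta(\bar z\,i\,a)/\beta(a)$. Since
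$\beta(\bar z\,i\,a)=\tau(\bar z)\beta(a)$, we have $\tau(z)=\tau(\bar z)$.

A word containing $i$ exactly $k\ge1$ times can be written uniquely as
$\bar u\,i\,z_1\,i\cdots z_{k-1}\,i\,w$, with $u$, $w$, and the $z_j$ in $\U$.
Its coefficient $c$ is then
\begin{equation}\label{factor}
\beta(u)\,\tau(z_1)\cdots\tau(z_{k-1})\,\beta(w).
\end{equation}
As $M_i\ne0$, it follows that $\beta$ does not vanish on all of $\U$. For
$\lambda<1$, the sum $\sum_wc(w)\lambda^{|w|}$ is finite, so \eqref{factor}
forces $\lambda\sum_{z\in\U}\tau(z)\lambda^{|z|}<1$. Hence
$\sum_{z\in\U}\tau(z)\le1$, which gives the claims about $T$. The series for
$B$ converges because $\beta(a)\sum_{|u|=n}\beta(u)\le1$, by \eqref{csum}.
Finally, the words with $k$ occurrences of $i$ contribute
$2B^*P_i(TP_i)^{k-1}B$ to \eqref{Vdef}, and summing over $k$ gives
\eqref{fraceq}.
\qed

\begin{theorem}\label{exactthm}
For any schedule, component $i$ is exact \un{if and only if} $M_i$ has rank
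one. In that case, for almost every choice of the other components, the
quadratic form $v(f,P)-v(f,P')$ has the same inertia as $P_i-P_i'$, for all
full $P_i$ and $P_i'$.
\end{theorem}

\proof
Suppose $M_i$ has rank one. In \eqref{fraceq}, none of $V_0$, $B$, and $T$
depends on $P_i$. The operator $B$ is analytic in the other components. When
they all equal $(I+\Pi)/2$, which acts on $\Lz$ as $I/2$, it is a positive
multiple of $I$. So $B$ is invertible almost everywhere. For full $P_i$ and
$P_i'$, Lemma~\ref{inertia} applies with $Q=P_i$ and $Q'=P_i'$, since
$\|TQ_s\|<1$. Thus $V(P)-V(P')$ has the inertia of $P_i-P_i'$ whenever $B$ is
invertible. In particular, $i$ is exact.

Conversely, suppose $i$ is exact. By continuity of $V$ it is safe, so
$M_i\succeq0$. Also $M_i\ne0$, since otherwise $V$ would not depend on $P_i$.
Assume for a contradiction that $M_i$ has rank at least two. It then has a
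positive definite $2\times2$ principal submatrix, and so Lemma~\ref{testlemma}
gives a full family $P$ for which $L_P(H)$ has rank at least two. This remains
true for all nearby $P$.

Regard $L_P$ as a linear map on the space of self-adjoint operators on $\Lz$.
It is analytic in $P$, and is a positive multiple of the identity map when
every $P_j$ is $(I+\Pi)/2$. After a small change in $P$, we may therefore assume
that $L_P$ is invertible.

We claim that $\Delta=L_P^{-1}(K)$ has a negative eigenvalue for some positive
definite $K$. If not, then by continuity $L_P^{-1}(K)\succeq0$ for all
$K\succeq0$. By \eqref{Lpos} and the spectral theorem, $L_P(H)=K_1+K_2$ with
$K_1,K_2\succeq0$ linearly independent. Then $H=L_P^{-1}(K_1)+L_P^{-1}(K_2)$ is
a sum of two linearly independent positive semidefinite operators. This is
impossible, since both must vanish on the kernel of $H$, and $H$ has rank one.

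With this $K$ and $\Delta$, let $P_i'=P_i-\delta\Delta$. For small $\delta>0$,
$P_i'$ is full, and $V(P)-V(P')=2\delta K+o(\delta)$ is positive definite. It
stays positive definite as the other components range over an open set. On
that set, $P'$ efficiency-dominates $P$ although $P_i-P_i'$ has a negative
eigenvalue. This contradicts exactness.
\qed

\remark
The linear fractional form of \eqref{fraceq} agrees with the description by
Mori and \v Semrl~\cite{MS} of the maps that locally preserve the matrix order
in both directions. Their theorem is not needed above.

\section{Efficiency Dominance and Reflection Positivity}\label{sec-rp}

One class of schedules is ruled out at once. Suppose that two consecutive
states are never both recorded, as when one state is kept per sweep. Then
$M_i(\emptyset,\emptyset)=0$, so a safe component has $c(iw)=0$ for all $w$. If
all components were safe, we would have $\E[A_0A_n]=0$ for all $n\ge1$, and
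hence $(N\,\E A_0)^2\le\E(\sum_{t=1}^NA_t)^2\le N$ for all $N$. This means that
nothing is ever recorded.

From now on we consider scans. For a function $F$ of the sequence $(J_t)$, let
$\theta F$ be the same function of $(J_{-t})$. Let $\F$ be the space of
square-integrable functions of $J_0,J_1,J_2,\ldots$\,. A scan is
\un{time-reversible} if $p(w)=p(\bar w)$ for all $w$. In that case $c=p$, and
$\theta$ is a self-adjoint isometry.

\begin{proposition}\label{rp}
Component $i$ of a scan is safe \un{if and only if} the scan is time-reversible
and
\begin{equation}\label{rpeq}
\E\big[\ind(J_0=i)\,F\,\theta F\big]\ \ge\ 0\qquad\text{for all }F\in\F.
\end{equation}
\end{proposition}

\proof
If $F=\sum_uy(u)\,\ind(J_1\cdots J_{|u|}=u)$, with $y$ finitely supported, the
left side of \eqref{rpeq} is $\sum_{u,w}y(u)y(w)p(\bar u\,i\,w)=y^TM_iy$. So
\eqref{rpeq} implies safety, by Theorem~\ref{safethm}.

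Conversely, safety gives \eqref{rpeq} for such $F$. Given a word $w$, let $F_n$
be the number of occurrences of $w$ in $J_1\cdots J_n$, minus the number of
occurrences of $\bar w$, divided by $n$. By the ergodic theorem, $F_n\to d$ and
$\theta F_n\to-d$ almost surely, where $d=p(w)-p(\bar w)$. Bounded convergence
gives $-m_id^2\ge0$, so $d=0$. Hence $\theta$ is an isometry, and \eqref{rpeq}
extends to all of $\F$ by approximation.
\qed

So all components are safe exactly when the scan is time-reversible and
$\E[F\,\theta F]\ge0$ on $\F$. In statistical mechanics, this property is
called \un{reflection positivity} through sites~\cite{FILS}. It holds whenever
$J_t$ is a function of the state $Y_t$ of a stationary reversible Markov chain,
since then $\E[F\,\theta F]=\E[\E(F\,|\,Y_0)^2]$.

Time-reversibility alone is not enough. Consider the shuffled scan, in which
each sweep uses a fresh uniformly random ordering of $\ell\ge2$ components. It
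has $p(iii)=0$, but $p(iij)>0$ for $j\ne i$. Thus $M_i$ has a zero diagonal
entry in a non-zero row, and \un{no} component is safe.

For a numerical example, take the forward-backward scan $1,2,3,2,1,2,\ldots$\,,
with $\pi$ uniform on three states. Let $P_2=\Pi$, and
$$
P_1=\begin{pmatrix}0&0&1\\0&1&0\\1&0&0\end{pmatrix},\qquad
P_3=\begin{pmatrix}1&0&0\\0&0&1\\0&1&0\end{pmatrix},\qquad
P_2'=\begin{pmatrix}0&2/3&1/3\\2/3&0&1/3\\1/3&1/3&1/3\end{pmatrix}.
$$
Then $P_2'$ Peskun-dominates $P_2$. For $f=(1,1,-2)^T$, add the values of $f$
just before and just after each use of $P_1$ or $P_3$. These sums have variance
$2$. With $P_2$ they are independent, while with $P_2'$ their covariance at lag
$n\ge1$ is $3^{1-n}$. The change therefore raises the asymptotic variance from
$1$ to $5/2$.

This behaviour is typical of deterministic orders. Let
$G_j=\Prob(J_{-1}=j\,|\,J_0,J_1,\ldots)$, so that the \un{entropy rate} of the
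scan is $-\sum_j\E[G_j\log G_j]$. It is zero for periodic scans, and also for
aperiodic ones such as those obtained from an irrational rotation.

\begin{theorem}\label{determ}
In a scan with entropy rate zero, component $i$ is safe \un{if and only if},
almost surely, $J_{t+s}=J_{t-s}$ for all $s$ whenever $J_t=i$. Such a scan has
at most two safe components, and has none unless it is periodic.
\end{theorem}

\proof
If the symmetry holds, $p(\bar u\,i\,w)$ is the probability that $J_0=i$ and
that $J_1J_2\cdots$ begins with both $u$ and $w$. So $M_i$ is a Gram matrix,
and $i$ is safe.

Conversely, let $i$ be safe. Zero entropy means that $J_{-1}\in\F$, and by
stationarity and induction, $J_{-s}\in\F$ for all $s$. Apply
Proposition~\ref{rp} to $F=J_s-J_{-s}$. Since $\theta F=-F$, we get $F=0$
almost surely on the event $J_0=i$. By stationarity, this is the stated
symmetry.

Now suppose some component is safe. The set of integers about which $(J_t)$ is
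symmetric is then almost surely infinite, and it is preserved by reflection
about any of its members. It is therefore an arithmetic progression, with some
difference $d$. Composing two reflections shows that $(J_t)$ has period $2d$.
So $J_t$ takes at most two values on this progression, and every safe component
is one of them.
\qed

Thus the palindromic examples of Andrieu \cite[Remark~9]{andrieu} are the only
ones with zero entropy, and the alternating scan of \cite{MDO} is the only such
scan with $\ell\ge2$ in which every component is safe. The next result measures
how much randomness is needed to depart from alternation.

\begin{theorem}\label{entropy}
If all components of a scan are safe, its entropy rate is at least
$-\log\Prob(J_1=J_{-1})$.
\end{theorem}

\proof
For $F\in\F$, let $\Theta F=\E[\theta F\,|\,J_0,J_1,\ldots]$. By
Proposition~\ref{rp}, $\Theta$ is a positive semidefinite self-adjoint operator
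on $\F$ of norm at most one. So $\E[(\Theta F)^2]\le\E[F\,\Theta F]$. Taking
$F=\ind(J_1=j)$ gives $\E[G_j^2]\le\Prob(J_1=J_{-1}=j)$. By Jensen's
inequality, the entropy rate satisfies
$$
\E[-\log G_{J_{-1}}]\ \ge\ -\log\sum_j\E[G_j^2]\ \ge\ -\log\Prob(J_1=J_{-1}).
$$
\qed

Equality holds for simple random walk on any connected regular graph, so the
bound is sharp.

Say that a scan has \un{memory} at most $r$ if it is a Markov chain of order
$r$. Equivalently, $p(uzw)\,p(z)=p(uz)\,p(zw)$ for all words with $|z|=r$, and
then also for $|z|>r$. For these scans, the infinite matrices $M_i$ can be
replaced by a finite test.

\begin{theorem}\label{memory}
In a scan with finite memory, all components are safe \un{if and only if} the
memory is at most two and, for each $i$, the $\ell\times\ell$ matrix with
$(a,b)$ entry $p(a\,i\,b)$ is symmetric and has no negative eigenvalue.
\end{theorem}

\proof
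Suppose all components are safe, and the memory is at most $r$, where $r\ge1$.
Then $c=p$, so the $\ell\times\ell$ matrices are principal submatrices of the
$M_i$, and are as stated. Since $M_i\succeq0$, there is an inner product space
$\V_i$ spanned by vectors $\xi(iu)$, one for each word $u$, with
$\inn{\xi(iu)}{\xi(iw)}=p(\bar u\,i\,w)$. For any $i$ and $j$, possibly equal,
$$
\inn{\xi(iu)}{\xi(ijw)}\ =\ p(\bar u\,i\,j\,w)\ =\ \inn{\xi(jiu)}{\xi(jw)}.
$$
Hence $C\xi(iu)=\xi(jiu)$ gives a well-defined linear map $C:\V_i\to\V_j$, with
adjoint $C^*\xi(jw)=\xi(ijw)$. Writing $z=(ij)^ri$, we have
$$
\inn{\xi(iu)}{(C^*C)^r\xi(iw)}\ =\ p(\bar u\,z\,w).
$$
As a matrix in $u$ and $w$, the right side has rank at most one, since
$|z|\ge r$. So $(C^*C)^r$ has rank at most one, and so does $C$, which has the
same kernel. The matrix $p(\bar u\,i\,j\,w)$ therefore has rank at most one for
all $i$ and $j$. This says that the memory is at most two.

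Conversely, suppose the stated conditions hold. Words of length three, and
hence shorter words, have the same probability as their reversals. With memory
two, any positive $p(w)$ is a product of probabilities of triples divided by
probabilities of pairs, so the scan is time-reversible. For $F\in\F$, let
$y(b)=\E[F\,|\,J_0=i,J_1=b]$. Given $J_{-1}J_0J_1=a\,i\,b$, the variables $F$
and $\theta F$ are independent, with means $y(b)$ and $y(a)$. So the left side
of \eqref{rpeq} is $\sum_{a,b}p(a\,i\,b)\,y(a)y(b)\ge0$.
\qed

\section{Efficiency Dominance for Markov Scans}\label{sec-markov}

We can now identify the scans for which the eigenvalue criterion holds in both
directions. For a fixed $i$, write $q(u)=\Prob(J_1\cdots J_{|u|}=u\,|\,J_0=i)$.

\begin{corollary}\label{markovcor}
All components of a scan are exact \un{if and only if} $(J_t)$ is a reversible
Markov chain.
\end{corollary}

\proof
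For a reversible Markov chain, $M_i(u,w)=m_i\,q(u)\,q(w)$, so
Theorem~\ref{exactthm} applies. Conversely, if all components are exact, they
are safe, so $c=p$ by Proposition~\ref{rp}. Since each $M_i$ has rank one,
$p(u\,i\,w)\,p(i)=p(u\,i)\,p(i\,w)$, which is the Markov property. Detailed
balance is the identity $p(ij)=p(ji)$.
\qed

For these scans we can allow zero entries, and make the exceptional choices of
the other components explicit.

\begin{theorem}\label{markovthm}
Let the scan be a reversible Markov chain. Let $P$ and $P'$ differ only in
component $i$, and suppose that the chain $(J_t,X_t)$ on
$\{1,\ldots,\ell\}\times S$ is irreducible (possibly periodic) for both. If
$B_i=\sum_{u\in\U}q(u)P_u$ is invertible on $\Lz$, then $v(f,P)-v(f,P')$ has the
same inertia as $P_i-P_i'$. In particular, $P'$ efficiency-dominates $P$
\un{if and only if} $P_i-P_i'$ has no negative eigenvalue.
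\end{theorem}

\proof
The limits \eqref{vdef} exist, as they do for any finite irreducible chain. In
Lemma~\ref{fraction}, we have $\beta=\sqrt{m_i}\,q$ and $\tau(z)=q(zi)$. The
time taken by the scan to reach $i$ has finite mean, so the coefficients of
$V_0$, $B$, and $T$ are summable. These three operators, evaluated at
$\lambda P$, are therefore continuous up to $\lambda=1$, where
$B=\sqrt{m_i}\,B_i$.

At $\lambda=1$, $TP_i$ is the transition matrix of $X_t$ observed at the times
when $J_t=i$. It is thus irreducible. So is $TP_i'$, and so is every convex
combination of the two. An irreducible transition matrix fixes only constant
functions, so the hypothesis of Lemma~\ref{inertia} holds. Letting
$\lambda\uparrow1$ in \eqref{fraceq}, and using Proposition~\ref{abel},
$$
v(f,P)-v(f,P')\ =\ 2m_i\,
\inn{B_if}{\big[P_i(I-TP_i)^{-1}-P_i'(I-TP_i')^{-1}\big]B_if}.
$$
The result now follows from Lemma~\ref{inertia}.
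\qed

When the $J_t$ are independent, the pair chain is irreducible exactly when
$\sum_jm_jP_j$ is, and $B_i=(I-\sum_{j\ne i}m_jP_j)^{-1}$ is always invertible.
So Theorems~9 and~11 of \cite{NR} follow from the cases $\ell=1$ and $\ell=2$,
and their Theorem~12 follows from Proposition~\ref{suff}.

When two updates alternate, $B_1=I+P_2$. We thus obtain a converse to the
theorem of \cite{MDO}, for changes to $P_1$, whenever $-1$ is not an eigenvalue
of $P_2$.

For a third example, let $\ell\ge3$, and choose each update uniformly from
those other than the one just used. The part $C_j$ of $B_i$ that comes from
words starting with $j\ne i$ satisfies $(\ell-1)C_j=P_j(B_i-C_j)$. Hence
$$
\Big(I-\sum_{j\ne i}\big((\ell-1)I+P_j\big)^{-1}P_j\Big)B_i\ =\ I,
$$
and again there are no exceptional cases.

We can also say when a component admits no further improvement.

\begin{corollary}\label{undominated}
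Let the scan be a reversible Markov chain, let $(J_t,X_t)$ be irreducible for
$P$, and let $B_i$ be invertible. Then $P_i$ can be replaced by a different
reversible matrix so that the pair chain stays irreducible and the new family
efficiency-dominates $P$, \un{if and only if} $P_i$ has at least two non-zero
diagonal entries.
\end{corollary}

\proof
If $P_i(x,x)$ and $P_i(y,y)$ are positive, then, as noted in \cite{NR}, some of
this probability can be moved to the transitions between $x$ and $y$, giving a
matrix that Peskun-dominates $P_i$. Moving only a small amount creates no new
zero entry, and so preserves irreducibility.

Conversely, suppose $P'$ efficiency-dominates $P$. By Theorem~\ref{markovthm},
the symmetric matrix $K(x,y)=\pi(x)(P_i-P_i')(x,y)$ is positive semidefinite.
If $P_i(x,x)=0$, then $K(x,x)\le0$, so row $x$ and column $x$ of $K$ vanish. If
this happens for all states but at most one, then $K=0$, because its rows sum
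to zero.
\qed

Taking $\ell=1$ answers the open problem in \cite[Section~6]{NR} in the
negative: an irreducible reversible chain with just one non-zero diagonal entry
is never efficiency-dominated by another.

\section{Bounding the Loss for Non-reversible Markov Scans}\label{sec-loss}

Now let the scan be a Markov chain with any irreducible transition matrix $R$,
where $\ell\ge2$. If $R$ is not reversible, Proposition~\ref{rp} shows that no
component is safe. We can nevertheless find exactly how much harm is possible,
provided the components have no negative eigenvalues, as is true of Gibbs
updates and of lazy updates. For $x,y\in{\bf R}^\ell$, let
$$
\D(x,y)=\sum_jm_j\,x_j\,\big((I-R)y\big)_j\,,\qquad
\kappa\ =\ \max_{x,y\text{ non-constant}}\ \frac{\D(x,y)^2}{\D(x,x)\,\D(y,y)}\,.
$$
This is the best constant in the \un{sector condition} for $R$
(see~\cite{KLO}). It satisfies $1\le\kappa<\infty$, and it equals one when $R$
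is reversible, by the Cauchy--Schwarz inequality.

\begin{theorem}\label{loss}
Consider all $S$ and $\pi$, all non-zero $f\in\Lz$, and all full families with
$P_j'\succeq0$ and $P_j-P_j'\succeq0$ for every $j$. The supremum of
$v(f,P')/v(f,P)$ over these is equal to $\kappa$.
\end{theorem}

\proof
For $\ell$-tuples of vectors, write $[a,b]=\sum_jm_j\inn{a_j}{b_j}$ and
$\D(a,b)=[a,(I-R)b]$, with $R$ acting on the index $j$. Expanding in an
orthonormal basis and using Cauchy--Schwarz shows that we still have
$\D(a,b)^2\le\kappa\,\D(a,a)\,\D(b,b)$.

Let $h_j=\sum_{n\ge0}\E[P_{J_0}\cdots P_{J_n}f\,|\,J_0=j]$, which is the unique
solution of $h_j=P_j(f+(Rh)_j)$. Then $v(f,P)=\inn ff+2\sigma$, where
$\sigma=\sum_jm_j\inn{h_j}f$. With $W_j=P_j(I-P_j)^{-1}$, the equation for $h$
is equivalent to
\begin{equation}\label{hg}
h_j=W_j\,g_j,\qquad\text{where }\ g_j=f-\big((I-R)h\big)_j\,.
\end{equation}
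Use primes for the corresponding quantities for $P'$. Substituting for $f$ from
\eqref{hg}, or from its primed version, gives
\begin{equation}\label{sigma}
\sigma=[h,g]+\D(h,h),\qquad
\sigma'=[h',g']+\D(h',h')=[h',g]+\D(h',h).
\end{equation}
We have $W_j'\succeq0$, and $W_j-W_j'\succeq0$ by Lemma~\ref{inertia} with
$T=I$. So
$$
[h',g]^2\ =\ [W'g',g]^2\ \le\ [W'g',g']\,[W'g,g]\ \le\ [h',g']\,[h,g].
$$
Bounding both terms in the last expression in \eqref{sigma}, and applying
Cauchy--Schwarz once more, gives $\sigma'\le\sqrt{\kappa\,\sigma\sigma'}$.
Hence $\sigma'\le\kappa\sigma$, and so $v(f,P')\le\kappa\,v(f,P)$.

To show that $\kappa$ can be approached, we first solve \eqref{hg} in a
Euclidean space with orthonormal basis
$d,e,a_1,\ldots,a_\ell,b_1,\ldots,b_\ell$. Scale the maximising vectors so that
$\D(y,y)=1$ and $\D(x,x)=\D(x,y)=\kappa$. For $0<s<1$ and $\delta>0$, put
$$
f=\delta e,\qquad k_j=y_jd+\delta a_j,\qquad k_j'=s\,x_jd+\delta b_j,
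$$
and let $g_j=f-((I-R)k)_j$ and $g_j'=f-((I-R)k')_j$. For small $\delta$,
$$
\eta\ :=\ \D(k',k)-\D(k',k')\ =\ s(1-s)\kappa+O(\delta^2)\ >\ 0.
$$
We look for vectors $\omega$ and $\omega'$ such that $h_j=k_j+\omega$ and
$h_j'=k_j'+\omega'$ satisfy
\begin{equation}\label{constraints}
\inn{g_j}{h_j}=\eta,\qquad\inn{g_j}{h_j'}=0,\qquad\inn{g_j'}{h_j'}=\eta
\qquad\text{for all }j.
\end{equation}
The left kernel of $I-R$ is spanned by $m$. Examining the $a$, $b$, and $e$
coordinates therefore shows that the only linear relation among the $2\ell$
vectors $g_j$ and $g_j'$, up to scaling, is $\sum_jm_j(g_j'-g_j)=0$. In
particular, the $g_j$ are linearly independent, so $\omega$ exists. The
equations for $\omega'$ are solvable if $\eta=[k',g'-g]$, and this is the
definition of $\eta$.

Set $W_j'=h_j'(h_j')^T/\eta$ and $W_j=W_j'+h_jh_j^T/\eta$. By
\eqref{constraints}, equation \eqref{hg} and its primed version hold, with the
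roles of $P_j$ and $P_j'$ played by $Y_j=W_j(I+W_j)^{-1}$ and
$Y_j'=W_j'(I+W_j')^{-1}$. These matrices have norm less than one, and
$Y_j'\succeq0$. Also $Y_j-Y_j'\succeq0$, by Lemma~\ref{inertia} with $T=-I$.
From \eqref{sigma}, $\sigma=\eta+1+O(\delta^2)$ and $\sigma'=s\kappa$. So
$$
\frac{\inn f{V(Y')f}}{\inn f{V(Y)f}}\ =\
\frac{\delta^2+2\sigma'}{\delta^2+2\sigma}\ \longrightarrow\ \kappa
\qquad\text{as $\delta\to0$ and then $s\to1$.}
$$

It remains to turn these matrices into transition matrices. Put the standard
Gaussian distribution on the Euclidean space, and let $\Gamma(Y_j)$ be the
reversible Markov operator that moves $z$ to $Y_jz+(I-Y_j^2)^{1/2}\zeta$, with
$\zeta$ an independent standard Gaussian vector. By Mehler's formula
\cite[Chapter~4]{janson}, it acts on the Hermite polynomials of degree $n$ as
the $n$th symmetric tensor power of $Y_j$. So it acts on linear functions as
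$Y_j$, and its norm on functions of mean zero is $\|Y_j\|$. Tensor powers
preserve the order of positive semidefinite matrices, so
$\Gamma(Y_j')\succeq0$ and $\Gamma(Y_j)-\Gamma(Y_j')\succeq0$.

Let $E_n$ be the conditional expectations for an increasing sequence of finite
partitions, into cells of positive probability, that generates the Borel sets.
Then $E_n\Gamma(Y_j)E_n$ and $E_n\Gamma(Y_j')E_n$ are reversible transition
matrices on the cells, and they satisfy the required order relations. They are
full, since the Gaussian transition densities are positive. As $n\to\infty$,
they converge strongly to $\Gamma(Y_j)$ and $\Gamma(Y_j')$, with norms on
functions of mean zero bounded away from one. Regard $f$ as the linear function
$z\mapsto f^Tz$. By dominated convergence in \eqref{Vdef}, the two asymptotic
variances of $E_nf$ converge to $\inn f{V(Y)f}$ and $\inn f{V(Y')f}$.
\qed

For example, suppose the scan moves around a circle of $\ell\ge3$ components,
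going forward with probability $a$ and backward with probability $1-a$.
Diagonalising $R$ in the Fourier basis gives
$\kappa=1+(2a-1)^2\cot^2(\pi/\ell)$. The loss thus stays bounded as $\ell$
grows exactly when the drift $2a-1$ is $O(1/\ell)$.

\partitle{Open Problem}
What is the worst-case loss when the components may have negative eigenvalues,
or when the scan is not Markov?

\section{Elementary Proof of Lemma~\ref{testlemma}}\label{sec-lemma}

We finish with the deferred construction. The aim is to choose the components
so that one coordinate of $P_uf$ can be prescribed freely for all short words
$u$, while long words contribute almost nothing.

Let $n$ be one more than the number of words of length at most $r$. We can then
choose an orthonormal basis $(e_u)_{|u|\le r}$ of $\Lz$ in which $e_\emptyset$
is a multiple of $(1,-1,0,\ldots,0)^T$. Define $N_je_u=e_{uj}$ for $|u|<r$, and
$N_je_u=0$ for $|u|=r$. The operators $Z_j=N_j+N_j^*$ are self-adjoint, with
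norm at most $2$. Since $\pi$ is uniform, they extend to symmetric matrices
with zero row sums and entries in $[-2,2]$. So for $0<\epsilon<1/(2n)$, the
matrices
$$
P^\epsilon_j\ =\ \Pi+\epsilon Z_j
$$
form a full reversible family, and act on $\Lz$ as $\epsilon Z_j$.

For $u=u_1\cdots u_k$ with $k\le r$, the vector
$Z_{\bar u}e_\emptyset=Z_{u_k}\cdots Z_{u_1}e_\emptyset$ equals $e_u$ plus a
combination of basis vectors indexed by shorter words. These vectors therefore
form a basis of $\Lz$, which does not depend on $\epsilon$. Define
$f_y^\epsilon$ by
$$
\inn{Z_{\bar u}e_\emptyset}{f^\epsilon_y}\ =\ \epsilon^{-|u|}\,y(u)
\qquad\text{for }|u|\le r.
$$
Then $\|f_y^\epsilon\|\le K\epsilon^{-r}$, for some $K$ that depends on $y$ but
not on $\epsilon$. For every word $u$, let
$y_\epsilon(u)=\inn{e_\emptyset}{P_u^\epsilon f_y^\epsilon}$. By construction,
$$
y_\epsilon(u)=y(u)\quad\text{if }|u|\le r,\qquad\qquad
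|y_\epsilon(u)|\le K\epsilon^{-r}(2\epsilon)^{|u|}\quad\text{if }|u|>r.
$$
In the norm $\|y\|_*=\sum_{k\ge0}\max_{|u|=k}|y(u)|$, we thus have
$\|y_\epsilon-y\|_*=O(\epsilon)$. By \eqref{csum}, the entries $M_i(u,w)$ with
given lengths $|u|$ and $|w|$ sum to at most one, so
$|x^TM_i\,x'|\le\|x\|_*\|x'\|_*$ for all $x$ and $x'$. Finally, since $H$ is the
projection onto $e_\emptyset$, equation \eqref{Ldef} gives
$$
\inn{f^\epsilon_y}{L_{P^\epsilon}(H)f^\epsilon_{y'}}
\ =\ y_\epsilon^T\,M_i\,y'_\epsilon\ \longrightarrow\ y^TM_i\,y'
\qquad\text{as }\epsilon\to0.
$$
\qed

\end{document}
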